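# CONVERSE RESULTS FOR A TRUNCATED NEWTON-CG ALGORITHM: THE CONE CONDITION AND ITS HIDDEN CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for the iterative regularization of nonlinear ill-posed problems commonly assume a tangential cone condition. This paper proves local converse theorems for continuously differentiable operators between Hilbert spaces whose derivative has rank at least two. The cone condition holds with arbitrarily small constants if and only if the truncated Newton-CG algorithm converges locally for every tolerance and all attainable data, uniformly with respect to a linear side constraint. Without side constraints, the same condition is equivalent to monotonicity of the error for noisy data, combined with the expected reduction of the residual. A symmetric cone condition is necessary for any method of gradient type to reach the noise level uniformly with respect to side constraints. The strong cone condition with constant $C$ makes the least squares functional, divided by an explicit quadratic, convex for all data on balls of radius up to $1/(4C)$. For Lipschitz continuous derivatives a local converse holds. For polynomial and holomorphic operators, uniform termination of a single method of gradient type already forces this local convexity.

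**Key words.** Nonlinear ill-posed problems, inexact Newton method, conjugate gradient method, tangential cone condition, converse results, convexity.

**AMS subject classifications.** 65J15, 65J20, 47J06

## 1. Introduction.

Iterative methods for a nonlinear ill-posed problem

$$F(a)=u,\qquad F:\mathcal D(F)\subset\mathcal X\to\mathcal Y, \tag{1.1}$$

with noisy data $\|u^\delta-u\|\le\delta$ are often analyzed under the *tangential cone condition*

$$\|F(\tilde a)-F(a)-F'(a)(\tilde a-a)\|\le\eta\,\|F(\tilde a)-F(a)\| \tag{1.2}$$

of Hanke, Neubauer and Scherzer [6], or under its strong form

$$\|F(\tilde a)-F(a)-F'(a)(\tilde a-a)\|\le C\,\|\tilde a-a\|\,\|F(\tilde a)-F(a)\|. \tag{1.3}$$

Both are required for all $a,\tilde a$ in some ball; cf. [10, 14] for the resulting theory. They hold for several parameter identification problems with distributed data, but are notoriously hard to verify elsewhere. It is therefore important to know whether they belong to the problem or only to the proofs.

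Hanke [5], who analyzed the truncated Newton-CG algorithm under (1.3), suggested in his final section that a condition of this kind is necessary for local convergence for every attainable right-hand side. The present paper establishes this in two precise forms. The first assumes that the radius of convergence survives the restriction of the unknown to an affine subspace containing the solution (Theorem 4.1). The second involves no subspaces, and assumes instead that the steps reduce the error and the residual (Theorem 5.3). Each gives an equivalence. Some such qualification is unavoidable, cf. Sect. 7.

The first argument extends to every method that comes to rest at stationary points of the residual (Theorem 4.2). As a consequence, whenever one such method reaches the noise level uniformly in the subspace, the damped Landweber iteration is a convergent regularization method.

The strong condition turns out to be a convexity assumption. If (1.3) holds in the ball of radius $R\le1/(4C)$ around $a^*$, then

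$$\Phi_v(a)=\frac{\|F(a)-v\|^2}{1-\|a-a^*\|^2/R^2} \tag{1.4}$$

is convex in this ball for every $v\in\mathcal Y$ (Theorem 6.1). If $F$ is a polynomial or holomorphic, the two lines of argument combine into a dichotomy: either (1.4) is convex for some $R$ and all $v$, or no method of gradient type reaches the noise level uniformly in any ball around $a^*$ (Corollary 6.5).

The closest earlier work concerns sufficient conditions. Scherzer [15] and Kindermann [11] weakened (1.2) to inequalities for inner products, and [11] relates these to generalized convexity. Lechleiter and Rieder [13] obtained (1.2) in finite dimensional spaces from injectivity of the derivative, with a radius depending on the space. Convexity properties of nonlinear least squares problems have been derived from curvature bounds by Chavent and Kunisch [2] and from source conditions by Kokurin [12], while Hubmer and Ramlau [7] use convexity of the residual functional as an alternative to (1.2). Multiplicative weights appear as a computational device in [16]. The converse theorems below and the convexity of (1.4) appear to be new.

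## 2. The algorithm.

Throughout, $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces, $F$ is continuously Fréchet differentiable near a point $a^*$, and **$F'(a^*)$ has rank at least two**. Unless stated otherwise, a ball is a closed ball $\mathcal B_r$ of radius $r>0$ around $a^*$, small enough for $F'$ to be bounded on it. For two points $a,\tilde a$ write

$$e=\tilde a-a,\qquad p=F'(a)e,\qquad d=F(\tilde a)-F(a).$$

Thus $p$ is the tangent, $d$ is the chord, and (1.2) reads $\|d-p\|\le\eta\|d\|$. The component of $d$ orthogonal to $p$ is denoted by $d^\perp$, with $d^\perp=d$ if $p=0$.

ALGORITHM 2.1 (Truncated Newton-CG [5]). Fix $0<\rho<1$ and $\tau\ge1$. Given $a_n$, put $y=u^\delta-F(a_n)$ and $T=F'(a_n)$. Stop if $\|y\|\le\tau\delta$. Otherwise start from $x_0=0$, $r_0=w_0=y$, $\sigma_0=1$, and compute

$$\alpha_k=\frac{\|T^\star r_k\|^2}{\|TT^\star w_k\|^2},\qquad x_{k+1}=x_k+\alpha_kT^\star w_k,\qquad r_{k+1}=y-Tx_{k+1},$$

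$$\beta_k=\frac{\|T^\star r_{k+1}\|^2}{\|T^\star r_k\|^2},\qquad w_{k+1}=r_{k+1}+\beta_kw_k,\qquad\sigma_{k+1}=1+\beta_k\sigma_k.$$

At the first $k$ with $\|r_k\|<\rho\|y\|$ set $a_{n+1}=a_n+x_k$.

The inner iteration is CGNE, and it is said to *terminate* if such a $k$ exists. Recall from [4] that $x_k$ minimizes the residual over the $k$th Krylov subspace, that the vectors $T^\star r_k$ are mutually orthogonal, and that $\|r_k\|$ decreases to the distance of $y$ from the range of $T$. Two results of [5] will be used.

**(A)** If $\|y-Te\|<\rho^2\|y\|/2$ for some $e\in\mathcal X$, then the inner iteration terminates with $\|e-x_k\|<\|e\|$ [5, Theorem 3.1, Lemma 3.2, proof of Lemma 4.1].

**(B)** Let $\delta=0$. If $F'$ is bounded and (1.2) holds with $\eta<\rho^2/2$ in a ball around a solution, and if $a_0$ lies in this ball, then the algorithm is well-defined and reaches or converges to a solution [5, Theorem 4.2 and the subsequent remark].

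A discretization or a linear side constraint confines the unknown to $a_0+V$, where $V\subset\mathcal X$ is a closed subspace. A method is *run in $V$* by replacing $F'(a)$ with its restriction to $V$. The adjoint becomes $P_VF'(a)^\star$, where $P_V$ is the orthogonal projector. Conditions (1.2) and (1.3) pass to these restrictions with the same constants, so the radii they guarantee do not depend on $V$.

A family $\mathcal V$ of closed subspaces is called *rich* if for any two orthogonal vectors $e,g\in\mathcal X$ there is $V\in\mathcal V$ with $e\in V\subset\{g\}^\perp$. Examples are

- the closed hyperplanes, which correspond to one linear side constraint;
- the subspaces of any one fixed finite dimension $m$ with $1\le m<\dim\mathcal X$.

Fix a rich family $\mathcal V$. A statement about a method holds *uniformly in $\mathcal B_r$* if it holds for every initial guess $a_0\in\mathcal B_r$ and every $u=F(a^\dagger)$ with $a^\dagger\in\mathcal B_r$, when the method is run in any $V\in\mathcal V$ containing $a^\dagger-a_0$.

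Finally, a method is of *gradient type* if it produces no iterate other than $a_0$ whenever $P_VF'(a_0)^\star(u^\delta-F(a_0))=0$. This includes Algorithm 2.1, the Landweber, steepest descent, Levenberg-Marquardt, nonlinear conjugate gradient and Nesterov iterations, and the iteratively regularized Gauss-Newton method centered at $a_0$.

## 3. Preliminaries about chords and tangents.

Condition (1.2) restricts both the direction and the length of the chord. The behavior of an algorithm gives direct information only about the direction, in the form $\|d^\perp\|\le s\|d\|$. For a single pair of points this says nothing about lengths. The key observation is that a small displacement of $\tilde a$ in a well-resolved direction converts an error in length into an error in angle.

THEOREM 3.1. *Let $\varrho,L,\kappa>0$, $0\le s\le1$, and $\Lambda=1+L/\kappa$. Assume that $\|F'(a)k\|\ge\kappa\|k\|$ for all $k$ in a two-dimensional subspace $W$, and that all $b$ with $\|b-a\|\le\Lambda\varrho$ satisfy*

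$$\|F'(b)\|\le L,\qquad\|F'(b)-F'(a)\|\le\omega,$$

$$\operatorname{dist}\big(F(b)-F(a),\ \operatorname{span}\{F'(a)(b-a)\}\big)\le s\,\|F(b)-F(a)\|. \tag{3.1}$$

*Then, for $\|\tilde a-a\|\le\varrho$,*

$$\|d-p\|\le(s+2\omega/\kappa)\,(\|d\|+\|p\|).$$

*Proof.* Assume $d\ne p$, let $\nu=(d-p)/\|d-p\|$, and decompose

$$p=\xi\nu+q,\qquad d=\tilde\xi\nu+q,\qquad q\perp\nu.$$

Then $\tilde\xi-\xi=\|d-p\|$. The plane $F'(a)W$ contains a unit vector $\zeta=F'(a)k$ orthogonal to $\nu$, where $\|k\|\le1/\kappa$. Choose its sign such that $\langle\zeta,q\rangle\ge0$. Put

$$z_*=\max\{\|q\|,|\xi\tilde\xi|^{1/2}\},\qquad z^*=\max\{\|p\|,\|d\|\},$$

so that $z_*\le z^*\le L\varrho$ and $z^*>0$.

For any positive $z\in[z_*,z^*]$ there is $t\in[0,z]$ with $\|q+t\zeta\|=z$. The point $b=\tilde a+tk$ satisfies $\|b-a\|\le\Lambda\varrho$. Let

$$P=p+t\zeta=F'(a)(b-a),\qquad D=d+t\zeta.$$

With respect to the orthonormal vectors $\nu$ and $(q+t\zeta)/z$ these have the coordinates $(\xi,z)$ and $(\tilde\xi,z)$. In particular $t\le\|D\|$, and hence

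$$\|F(b)-F(a)-D\|=\|F(\tilde a+tk)-F(\tilde a)-tF'(a)k\|\le\frac\omega\kappa\|D\|.$$

With $s'=s+2\omega/\kappa$ it follows from (3.1) that

$$\frac{z\,\|d-p\|}{\|P\|}=\operatorname{dist}(D,\operatorname{span}\{P\})\le s'\|D\|.$$

Since $|\xi\tilde\xi|\le z^2$,

$$\|P\|^2\|D\|^2=\xi^2\tilde\xi^2+z^2(\xi^2+\tilde\xi^2)+z^4\le z^2(\xi^2+\tilde\xi^2+2z^2).$$

Therefore $\|d-p\|\le s'(\xi^2+\tilde\xi^2+2z^2)^{1/2}$. This also holds for $z=z_*$, by passing to the limit if $z_*=0$. The expression in parentheses then equals $\|p\|^2+\|d\|^2$ or $(|\xi|+|\tilde\xi|)^2$, and both are at most $(\|p\|+\|d\|)^2$. □

COROLLARY 3.2. *Let $s_0<s<1$. If $\|d^\perp\|\le s_0\|d\|$ for all pairs of points in some ball, then all pairs in a smaller ball satisfy the symmetric cone condition*

$$\|d-p\|\le s\,(\|d\|+\|p\|). \tag{3.2}$$

*In particular, (1.2) holds there with $\eta=2s/(1-s)$, and with $M=(1+s)/(1-s)$,*

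$$M^{-1}\|d\|\le\|p\|\le M\|d\|. \tag{3.3}$$

*Proof.* By the rank assumption and the continuity of $F'$, the same $W$, $\kappa$ and $L$ serve for all $a$ near $a^*$, and $\omega\to0$ as the ball shrinks. This gives (3.2). The remaining assertions follow from the triangle inequality. □

EXAMPLE 3.3. The term $s$ in the conclusion of Theorem 3.1 cannot be reduced. Let $F(b)=(b_1,b_2,\varepsilon f(b_3))$ on $\mathbb R^3$ and $a=0$. Here $f$ has a bounded continuous derivative, $f'(0)=1$, $1\le f(t)/t\le\lambda$, and $f(\varrho)=\lambda\varrho$. For $1\le\lambda'\le\lambda$, the sine of the angle between $(z,t)$ and $(z,\lambda't)$ is at most $s=(\lambda-1)/(\lambda+1)$. Thus (3.1) holds with this $s$, with $\kappa=1$ and $\omega=O(\varepsilon)$. For $\tilde a=(0,0,\varrho)$ one has equality in (3.2).

## 4. Converse results under side constraints.

For any pair $a,\tilde a$ one has $\langle e,F'(a)^\star d^\perp\rangle=\langle p,d^\perp\rangle=0$. As $\mathcal V$ is rich, there is $V\in\mathcal V$ with

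$$e\in V,\qquad F'(a)V\perp d^\perp. \tag{4.1}$$

In this subspace the linearized equation cannot account for the component $d^\perp$ of the data.

THEOREM 4.1. *Let $\delta=0$. If, for some $\rho$, the first inner iteration of Algorithm 2.1 terminates uniformly in some ball whenever $F(a_0)\ne u$, then for every $s\in(\rho,1)$ condition (3.2) holds in a smaller ball. Moreover, the following are equivalent:*

*(i) For every $\eta>0$ condition (1.2) holds in some ball.*

*(ii) For every $\rho\in(0,1)$ Algorithm 2.1 is well-defined and reaches or converges to a solution, uniformly in some ball.*

*(iii) For every $\rho\in(0,1)$ the first inner iteration terminates whenever $F(a_0)\ne u$, uniformly in some ball.*

*Proof.* Given $a,\tilde a$ with $d\ne0$, run the algorithm with $a_0=a$ and $a^\dagger=\tilde a$ in the subspace (4.1). The inner residuals $r_k=d-F'(a)x_k$ satisfy $\langle r_k,d^\perp\rangle=\|d^\perp\|^2$. At termination, therefore,

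$$\|d^\perp\|\le\|r_k\|<\rho\|d\|. \tag{4.2}$$

Corollary 3.2 gives the first assertion, and letting $\rho\to0$ shows that (iii) implies (i).

Assume (i), and let (1.2) hold in $\mathcal B_{3r}$ with $\eta<\rho^2/2$. For $a_0,a^\dagger\in\mathcal B_r$ the ball of radius $2r$ around $a^\dagger$ contains $a_0$ and lies in $\mathcal B_{3r}$. Hence (B), applied to the restriction of $F$ to $a^\dagger+V$, yields (ii). Clearly (ii) implies (iii). □

With noisy data the particular form of the algorithm becomes irrelevant.

THEOREM 4.2. *Let $\tau_0\ge1$. Assume that some method of gradient type produces an iterate with $\|u^\delta-F(a_n)\|\le\tau_0\delta$ for every $\delta>0$ and all data with $\|u^\delta-u\|\le\delta$, uniformly in some ball. Then for every $s$ with $(1-\tau_0^{-2})^{1/2}<s<1$ condition (3.2) holds in a smaller ball.*

*Proof.* Let $a,\tilde a$ be such that $d^\perp\ne0$, and put $y=\|d\|^2\|d^\perp\|^{-2}d^\perp$. Then $\langle y,d\rangle=\|d\|^2$, so that $\|y-d\|^2=\|y\|^2-\|d\|^2$. Run the method in the subspace (4.1) with

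$$a_0=a,\qquad a^\dagger=\tilde a,\qquad u^\delta=F(a)+y,\qquad\delta>\|y-d\|.$$

Since $P_VF'(a)^\star y=0$, the only iterate is $a_0$. Consequently $\|y\|\le\tau_0\delta$. Letting $\delta$ decrease to $\|y-d\|$ gives $\|y\|^2\le\tau_0^2(\|y\|^2-\|d\|^2)$. As $\|d\|/\|y\|=\|d^\perp\|/\|d\|$, this means that

$$\|d^\perp\|\le(1-\tau_0^{-2})^{1/2}\|d\|. \tag{4.3}$$

Now apply Corollary 3.2. □

The necessary condition (4.3) is also sufficient, with an arbitrarily small loss in $\tau_0$.

COROLLARY 4.3. *Under the assumptions of Theorem 4.2 let $\tau>\tau_0$. Then there are $r,\beta>0$ with the following property. For $a_0,a^\dagger\in\mathcal B_r$ and every closed subspace $V$ containing $a^\dagger-a_0$, including $V=\mathcal X$, the Landweber iteration*

$$a_{n+1}=a_n+\beta P_VF'(a_n)^\star y_n,\qquad y_n=u^\delta-F(a_n),$$

*reaches $\|y_n\|\le\tau\delta$ after finitely many steps if $\delta>0$. The first such iterate converges to a solution of (1.1) as $\delta\to0$.*

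*Proof.* Choose $r$ such that (3.3), (4.3) and $\|F'\|\le L$ hold in $\mathcal B_{3r}$. By (4.3), $|\langle p,d\rangle|\ge\|p\|\|d\|/\tau_0$. If $p\ne0$, this and (3.3) show that $t\mapsto\langle p,F(a+te)-F(a)\rangle$ has no zero in $(0,1]$. The function is positive for small $t$, so the angle between $p$ and $d$ is at most $\arccos(1/\tau_0)$.

If $\tau\|y-d\|<\|y\|$, then $\|d\|\ge(1-1/\tau)\|y\|$, and the angle between $y$ and $d$ is at most $\arcsin(1/\tau)$. These two bounds on the angles add up to less than $\pi/2$. Hence, by (3.3), $\langle p,y\rangle\ge c\|y\|^2$ for some fixed $c>0$. With $\beta=c/L^2$, every solution $\tilde a\in\mathcal B_{3r}\cap(a_0+V)$ therefore satisfies

$$\|\tilde a-a_n\|^2-\|\tilde a-a_{n+1}\|^2\ge\beta c\|y_n\|^2 \tag{4.4}$$

as long as $\|y_n\|>\tau\delta$. Taking $\tilde a=a^\dagger$ shows inductively that the iterates stay in $\mathcal B_{3r}$, and that the iteration stops if $\delta>0$.

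The rest is the argument of [6]. For $\delta=0$, (4.4) gives $\sum\|y_n\|^2<\infty$. Put $e_n=a^\dagger-a_n$, and for $m>n$ choose $l\in[n,m]$ with minimal $\|y_l\|$. By (3.3),

$$\|F'(a_i)e_l\|\le\|F'(a_i)e_i\|+\|F'(a_i)(a_l-a_i)\|\le3M\|y_i\|,\qquad n\le i\le m.$$

Thus, for $j=n$ and $j=m$,

$$\|e_j-e_l\|^2=\|e_j\|^2-\|e_l\|^2+2\langle e_l-e_j,e_l\rangle\le\|e_n\|^2-\|e_m\|^2+6M\beta\sum_{i\ge n}\|y_i\|^2.$$

The right-hand side tends to zero, so $a_n$ converges to a solution $\hat a$.

Now let $\delta\to0$. Each fixed iterate depends continuously on the data. Along a subsequence with constant stopping index $n$, the output converges to the exact data iterate $a_n$, which is then a solution and equals $\hat a$. Along a subsequence with stopping indices tending to infinity, (4.4) bounds the upper limit of the distance of the output from $\hat a$ by $\|a_n-\hat a\|$, for every $n$. □

EXAMPLE 4.4. Consider the identification of $a$ from $u\in\mathcal L^2(0,1)$ in

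$$(au')'=0,\qquad u(0)=0,\qquad(au')(1)=1.$$

Here $F(a)=J(1/a)$ with $(Jf)(x)=\int_0^xf$. Let $\mathcal X=H^\mu(0,1)$ with $\mu>1/2$, which is a Banach algebra, and let $a^*$ be positive on $[0,1]$. Then $p=-J(e/a^2)$ and

$$d-p=J\Big(\frac{e^2}{a^2\tilde a}\Big)=-J\Big(\frac ea\,d'\Big).$$

For $\mu\ge1$, integration by parts gives

$$\|d-p\|\le\big(\|e/a\|_\infty+\|(e/a)'\|_{\mathcal L^2}\big)\|d\|,$$

which is the familiar verification of (1.3).

For $\mu<1$ take $a=a^*$ and $e=\varepsilon n^{-\mu}a^2\sin(2\pi nx)$. Then $\|e\|=O(\varepsilon)$ uniformly in $n$, $\|p\|=O(n^{-\mu-1})$, and $\|d-p\|\ge c\,\varepsilon^2n^{-2\mu}$. Hence (3.3) fails in every ball.

Thus Algorithm 2.1 converges uniformly in some ball if and only if $\mu\ge1$. For $1/2<\mu<1$ no method of gradient type satisfies the discrepancy principle uniformly in any ball, however large $\tau$ is chosen.

## 5. Converse results in the full space.

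In this section $V=\mathcal X$. Algorithm 2.1 is called *monotone in a ball* if the following holds for all $a,\tilde a$ in the ball and all $y$ with

$$\tau\|y-d\|<\|y\|: \tag{5.1}$$

the inner iteration for $T=F'(a)$ and $y$ terminates with $\|e-x_k\|\le\|e\|$, that is,

$$\|x_k\|^2\le2\langle e,x_k\rangle. \tag{5.2}$$

Inequality (5.1) says that $u^\delta=F(a)+y$ are noisy data for the solution $\tilde a$ which do not yet satisfy the discrepancy principle at $a$. Monotonicity is thus the property established in [5, Proposition 5.1], on which the regularization proof there rests.

The converse needs three estimates for CGNE. The third is essentially due to Nemirovskii, cf. [4, 8].

LEMMA 5.1. *Let $k\ge1$ and $t_k=\sum_{j<k}\alpha_j\sigma_j$. Then $x_k=T^\star v_k$ for some $v_k\in\mathcal Y$, and*

$$\|v_k\|\le t_k\|y\|,\qquad\|x_k\|^2\ge t_k(\|r_{k-1}\|^2-\|r_k\|^2),\qquad\|r_k\|^2\le\langle y,\exp(-t_kTT^\star)y\rangle.$$

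*Proof.* By the recursions, $w_j/\sigma_j$ is a convex combination of $r_0,\dots,r_j$. Hence $\|w_j\|\le\sigma_j\|y\|$, and $v_k=\sum_{j<k}\alpha_jw_j$ satisfies the first estimate.

The orthogonality of the vectors $T^\star r_j$ gives, by induction,

$$\langle T^\star w_i,T^\star w_j\rangle=\sigma_i\|T^\star r_j\|^2\ge0,\qquad i\le j.$$

Expand $\|x_k\|^2$ and retain only the terms with $j=k-1$. This yields the second estimate, because $\alpha_j\|T^\star r_j\|^2=\|r_j\|^2-\|r_{j+1}\|^2$.

Finally, $r_k=\pi(TT^\star)y$ for a polynomial $\pi$ of degree $k$ with positive zeros, $\pi(0)=1$ and $\pi'(0)=-t_k$. Let $\lambda_1$ be its smallest zero, and put $\chi=\pi/(1-\lambda/\lambda_1)$. The minimization property gives $r_k\perp TT^\star\chi(TT^\star)y$, and therefore $\|r_k\|^2=\langle y,(\pi\chi)(TT^\star)y\rangle$. Now $\pi\chi\le\pi\le\exp(-t_k\lambda)$ on $[0,\lambda_1]$, and $\pi\chi\le0$ beyond $\lambda_1$. □

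PROPOSITION 5.2. *If Algorithm 2.1 is monotone in some ball for one pair $\rho,\tau$, then (3.3) holds in a smaller ball, with $M$ depending only on $\rho$ and $\tau$.*

*Proof.* For the upper bound assume $p\ne0$, and put $\theta=\min\{\rho,1/\tau\}/4$. Choose a unit vector $\zeta$ with $\langle p,\zeta\rangle\le0$ in the spectral subspace of $TT^\star$ for $[(1-\theta)\|T\|^2,\|T\|^2]$. Then $\zeta=Th$ with $\|h\|\le2/\|T\|$.

Let $t$ be slightly larger than $\|d\|/\theta$, and put $b=\tilde a+th$. If $a$ and $\tilde a$ are sufficiently close to $a^*$, then $b$ lies in the given ball, and the continuity of $F'$ yields

$$\|F(b)-F(a)-d-t\zeta\|\le\theta t.$$

The vector $y=t(\zeta-\theta p/\|p\|)$ satisfies $\|y\|\ge t$ and $\|y-(F(b)-F(a))\|\le3\theta t$. Hence (5.1) holds for the pair $a,b$. Moreover,

$$\big\|y-\|T\|^{-2}TT^\star y\big\|\le2\theta t<\rho\|y\|,$$

so the inner iteration terminates with $x_1=\alpha_0T^\star y$. By (5.2),

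$$0\le\langle T(b-a),y\rangle=\langle p+t\zeta,y\rangle\le t(2t-\theta\|p\|).$$

Letting $t$ decrease to $\|d\|/\theta$ gives $\|p\|\le2\theta^{-2}\|d\|$.

For the lower bound assume $d\ne0$, and let $E_\lambda$ be the spectral projector of $TT^\star$ for $[0,\lambda]$. The inner iteration terminates for $y=d$, so $\|E_0d\|<\rho\|d\|$. Consequently

$$\lambda_*=\min\{\lambda:\|E_\lambda d\|\ge\rho\|d\|\}>0.$$

Split $d=d_-+d_0+d_+$ according to the intervals $[0,\lambda_*/2]$, $(\lambda_*/2,\lambda_*]$ and $(\lambda_*,\infty)$. Then $d_0\ne0$. Put $\varepsilon=1/(4\tau^2)$ and

$$y=(1-\varepsilon)^{1/2}(d_-+d_+)+c\,d_0,$$

where $c\ge1$ is chosen such that $\|y\|=\|d\|$. Since $(c-1)^2\|d_0\|^2\le(c^2-1)\|d_0\|^2\le\varepsilon\|d\|^2$, one has $\|y-d\|^2\le2\varepsilon\|d\|^2$. Thus (5.1) holds. Furthermore,

$$\|E_{\lambda_*/2}\,y\|^2\le(1-\varepsilon)\rho^2\|d\|^2,\qquad\|E_{\lambda_*}y\|^2\ge\big(\rho^2+\varepsilon(1-\rho^2)\big)\|d\|^2.$$

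Let $k$ be the termination index for this $y$. The second inequality gives

$$\lambda_*^{1/2}\|x_k\|\ge\|E_{\lambda_*}Tx_k\|\ge\|E_{\lambda_*}y\|-\|r_k\|\ge c_1\|d\| \tag{5.3}$$

with $c_1=c_1(\rho,\tau)>0$. The first one and Lemma 5.1 give

$$\|r_k\|^2\le\big((1-\varepsilon)\rho^2+\exp(-t_k\lambda_*/2)\big)\|d\|^2.$$

Define $\Theta$ by $\exp(-\Theta/2)=\varepsilon\rho^2/2$. If $t_k\lambda_*\le\Theta$, then $t_k\|d\|^2\le\Theta c_1^{-2}\|x_k\|^2$ by (5.3). Otherwise $\|r_k\|^2\le(1-\varepsilon/2)\rho^2\|d\|^2$, whereas $\|r_{k-1}\|\ge\rho\|d\|$. Lemma 5.1 then yields $\|x_k\|^2\ge t_k\varepsilon\rho^2\|d\|^2/2$.

In either case $t_k\|d\|^2\le c_2\|x_k\|^2$ with $c_2=c_2(\rho,\tau)$. By (5.2),

$$\|x_k\|^2\le2\langle p,v_k\rangle\le2t_k\|p\|\|d\|\le2c_2\frac{\|p\|}{\|d\|}\|x_k\|^2.$$

Since $x_k\ne0$, it follows that $\|d\|\le2c_2\|p\|$. □

THEOREM 5.3. *The following are equivalent:*

*(i) For every $\eta>0$ condition (1.2) holds in some ball.*

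*(ii) For every $\rho\in(0,1)$ there are $\tau\ge1$ and a ball in which Algorithm 2.1 is monotone, and in which its step for exact data $y=d\ne0$ satisfies*

$$\|F(\tilde a)-F(a+x_k)\|\le2\rho\,\|F(\tilde a)-F(a)\|. \tag{5.4}$$

*Proof.* Assume (i). Let (1.2) hold in $\mathcal B_{3r}$ with $\eta=\rho^2/8$, and put $\tau=8/\rho^2$. For $a,\tilde a\in\mathcal B_r$, (5.1) implies

$$\|y-p\|\le\|y-d\|+\eta\|d\|<\rho^2\|y\|/2.$$

Hence (A) gives monotonicity, and $a+x_k\in\mathcal B_{3r}$. For $y=d$ the left-hand side of (5.4) is at most $\|r_k\|+\frac\eta{1-\eta}\|Tx_k\|\le2\rho\|d\|$.

Assume (ii). Proposition 5.2 with $\rho=1/2$ provides $M$ and $r$ such that (3.3) holds in $\mathcal B_{2r}$. For $a,b\in\mathcal B_r$ and $\|h\|=r$,

$$\begin{aligned}\|F'(a)h\|&\le\|F'(a)(b+h-a)\|+\|F'(a)(b-a)\|\\&\le M\|F(b+h)-F(b)\|+2M\|F(b)-F(a)\|.\end{aligned}$$

By (3.3) and homogeneity it follows that, for every $h\in\mathcal X$,

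$$\|F'(a)h\|\le M^2\|F'(b)h\|+\frac{2M}r\|F(b)-F(a)\|\,\|h\|. \tag{5.5}$$

Now let $\rho\le1/2$ be arbitrary, and let $r'\le r/3$ be so small that (ii) applies in $\mathcal B_{r'}$. Take $a,\tilde a\in\mathcal B_{r'}$. If $d=0$ then $p=0$ by (3.3). Otherwise let $b=a+x_k$ be the step for exact data, and put $h=\tilde a-b$. Monotonicity gives $\|h\|\le2r'$, and hence $b\in\mathcal B_r$. By (5.4) and (3.3),

$$\|F'(b)h\|\le2M\rho\|d\|,\qquad\|F(b)-F(a)\|\le2\|d\|.$$

Therefore (5.5) yields

$$\|d-p\|\le\|r_k\|+\|F'(a)h\|\le(\rho+2M^3\rho+8Mr'/r)\,\|d\|.$$

Here $M$ and $r$ are fixed, while $\rho$ and $r'$ can be taken arbitrarily small. □

## 6. Hidden convexity.

Condition (1.3) is conveniently studied along lines. Write $\gamma(t)=F(a+th)$ with $\|h\|=1$.

THEOREM 6.1. *Let (1.3) hold in the open ball of radius $R\le1/(4C)$ around $a^*$. Then the functional $\Phi_v$ of (1.4) is convex in this ball for every $v\in\mathcal Y$. No rank assumption is needed.*

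*Proof.* Apply (1.3) to two points of a line in both orders and add. This gives

$$\|\gamma'(t)-\gamma'(t')\|\le2C\|\gamma(t)-\gamma(t')\|.$$

Thus $\gamma'$ is locally Lipschitz. As it takes values in a Hilbert space, it is differentiable almost everywhere, with $\|\gamma''\|\le2C\|\gamma'\|$.

Put $z=\gamma-v$, $\varrho=\|a+th-a^*\|$, $\varphi=R^2-\varrho^2$ and $g=\|z\|^2/\varphi$. Then $\varphi''=-2$ and $|\varphi'|\le2\varrho$. Since $g'$ is locally Lipschitz, it suffices to show that $g''\ge0$ almost everywhere. With $w=\gamma'-(\varphi'/\varphi)z$, differentiation gives

$$\frac\varphi2\,g''=\|w\|^2+\langle z,\gamma''\rangle+\frac{\|z\|^2}\varphi. \tag{6.1}$$

Inserting $\|\gamma''\|\le2C(\|w\|+2\varrho\|z\|/\varphi)$ yields

$$\frac\varphi2\,g''\ge(\|w\|-C\|z\|)^2+\frac{\|z\|^2}\varphi\,(1-4C\varrho-C^2\varphi).$$

The last factor equals $(1-4CR)+C(R-\varrho)\big(4-C(R+\varrho)\big)$, which is positive. □

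EXAMPLE 6.2. For the weight in (1.4) the bound on $R$ is sharp. The scalar function $F(a)=1/a$, which corresponds to constant coefficients in Example 4.4, has $d-p=-(e/a)d$. It therefore satisfies (1.3) on $(1/C,1/C+2R)$.

At a given point choose $v$ such that $w=0$ in (6.1). Since $F''=-(2/a)F'$, the right-hand side becomes $(1-2\varphi'/a)z^2/\varphi$. At the left endpoint the first factor tends to $1-4CR$. Convexity thus fails for $R>1/(4C)$.

Theorem 6.1 removes, within the given ball, the usual objection that nonlinear variational regularization calls for the global minimization of a nonconvex functional.

COROLLARY 6.3. *In addition to the assumptions of Theorem 6.1, let $\Omega:\mathcal X\to[0,\infty]$ be convex and lower semicontinuous, and let (1.1) have a solution $a^\dagger\in\mathcal B_{R/2}$ with $\Omega(a^\dagger)<\infty$. For every $\alpha>0$ the functional $\Phi_{u^\delta}+\alpha\Omega$ has a minimizer $a_\alpha^\delta$ over $\mathcal B_{R/2}$, every local minimizer is global, and*

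$$\|F(a_\alpha^\delta)-u^\delta\|^2+\alpha\Omega(a_\alpha^\delta)\le\tfrac43\delta^2+\alpha\Omega(a^\dagger). \tag{6.2}$$

*If $\alpha\to0$ and $\delta^2/\alpha\to0$, then every weak cluster point of the minimizers minimizes $\Omega$ among the solutions of (1.1) in $\mathcal B_{R/2}$.*

*Proof.* The functional is convex and lower semicontinuous on a weakly compact convex set. Comparison with $a^\dagger$ gives (6.2), because the denominator in (1.4) lies between $3/4$ and $1$. In the stated limit, (6.2) implies $\Phi_u(a_\alpha^\delta)\to0$ and $\limsup\Omega(a_\alpha^\delta)\le\Omega(a^\dagger)$, for every admissible $a^\dagger$. Both $\Phi_u$ and $\Omega$ are weakly lower semicontinuous. □

The next result characterizes (1.3). Its last item is a factorization of the kind introduced by Blaschke, Neubauer and Scherzer [1] to obtain convergence rates, in the form stated in [9, (1.9)], where it is regarded as considerably more restrictive.

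THEOREM 6.4. *Let $F'$ be Lipschitz continuous near $a^*$. Then the following are equivalent:*

*(i) Condition (1.3) holds in some ball.*

*(ii) There is $c>0$ such that, uniformly in some ball, the first inner iteration for exact data $u\ne F(a_0)$ terminates for all $\rho$ with $c\|a^\dagger-a_0\|<\rho<1$.*

*(iii) For some $R>0$ and all $v\in\mathcal Y$, $\Phi_v$ is convex in the open ball of radius $R$.*

*(iv) There is $c>0$ such that for all $a,\tilde a$ in some ball there are linear operators $S$ and $Q$ with*

$$F'(\tilde a)=SF'(a)+Q,\qquad\|I-S\|\le c\|\tilde a-a\|,\qquad\|Q\|\le c\|F'(a)(\tilde a-a)\|.$$

*Proof.* (i)⇔(ii). Under (1.3) the distance of $d$ from $F'(a)V$ is at most $C\|e\|\|d\|$ whenever $e\in V$. This gives (ii) with $c=C$. Conversely, (ii) and (4.2) imply $\|d^\perp\|\le c\|e\|\|d\|$. Apply Theorem 3.1 with $\varrho=\|e\|$, $s=c\Lambda\varrho$ and $\omega=O(\varrho)$. It yields $\|d-p\|\le c'\|e\|(\|d\|+\|p\|)$, and hence (1.3) with $C=4c'$ as soon as $c'\|e\|\le1/2$.

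(i)⇔(iii). One direction is Theorem 6.1. Under (iii), the right-hand side of (6.1) is nonnegative for every $z\in\mathcal Y$ wherever $\gamma''$ exists. Minimizing over $z$ gives

$$\Big\|\gamma''-\frac{2\varphi'}\varphi\gamma'\Big\|\le2\Big(\frac{\varphi'^2}{\varphi^2}+\frac1\varphi\Big)^{1/2}\|\gamma'\|.$$

In $\mathcal B_{R/2}$ one has $\varphi\ge3R^2/4$ and $|\varphi'|\le R$. Hence, with $K=7/R$,

$$\|\gamma''\|\le K\|\gamma'\|\qquad\text{almost everywhere.} \tag{6.3}$$

On a segment of length $\|e\|\le1/(2K)$, Gronwall's inequality gives $\|\gamma'(t)\|\le2\|\gamma'(0)\|$. Taylor's formula then yields $\|d-p\|\le K\|e\|\|p\|\le\|p\|/2$. Thus $\|p\|\le2\|d\|$, and (1.3) holds with $C=2K$.

(i)⇔(iv). Let (1.3) hold in $\mathcal B_{3r}$ with $4Cr\le1$, and let $a\ne\tilde a$ lie in $\mathcal B_r$. Denote by $\mathcal R(b;a)$ the Taylor remainder of $F(b)$ at $a$. Then

$$(F'(\tilde a)-F'(a))h=\mathcal R(a+h;a)-\mathcal R(a+h;\tilde a)+\mathcal R(a;\tilde a).$$

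For $\|h\|=\|e\|$ the norm of the right-hand side is at most $3C\|e\|\big(\|F(a+h)-F(a)\|+\|d\|\big)$. Since $C\|e\|\le1/2$, each of these two chords is at most twice as long as its tangent at $a$. By homogeneity,

$$\|(F'(\tilde a)-F'(a))h\|\le6C\big(\|e\|\|F'(a)h\|+\|p\|\|h\|\big),\qquad h\in\mathcal X.$$

As in Douglas' lemma [3], the map $(\|e\|F'(a)h,\|p\|h)\mapsto(F'(\tilde a)-F'(a))h$ is therefore well-defined on a subspace of $\mathcal Y\times\mathcal X$, with norm at most $9C$. Extend it by continuity, and by zero on the orthogonal complement, to a map $(v,h)\mapsto Av+Bh$. Then $S=I+\|e\|A$ and $Q=\|p\|B$ satisfy (iv).

Conversely, (iv) and $d-p=\int_0^1(F'(a+te)-F'(a))e\,dt$ give $\|d-p\|\le c\|e\|\|p\|$. This implies (1.3) in a small ball, as before. □

For two large classes of operators the dependence of the radius on the tolerance can be dispensed with.

COROLLARY 6.5. *Let $F$ be a continuous polynomial, or a holomorphic map between complex Hilbert spaces, regarded as real ones. Then statements (i)–(iv) of Theorem 6.4 are also equivalent to each of the following:*

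*(v) For one $\tau_0$, some method of gradient type satisfies the assumption of Theorem 4.2.*

*(vi) For one pair $\rho,\tau$, Algorithm 2.1 is monotone in some ball.*

*Proof.* Condition (1.3) implies (vi) by Theorem 5.3. It also implies (3.3) and (4.3) with $\tau_0=2$ in a small ball, and hence (v) by the proof of Corollary 4.3.

Conversely, (v) or (vi) implies (3.3) in some ball $\mathcal B_{2r}$, by Theorem 4.2 or Proposition 5.2. For $a\in\mathcal B_r$ and $\|h\|=1$ it follows that

$$\|\gamma(t)-\gamma(0)\|\le Mr\|\gamma'(0)\|,\qquad|t|\le r.$$

In the holomorphic case this holds for complex $t$, and Cauchy's estimate gives $\|\gamma''(0)\|\le(2M/r)\|\gamma'(0)\|$. For a polynomial of degree $m$, pair $\gamma(t)-\gamma(0)$ with unit vectors and use the equivalence of norms on the scalar polynomials of degree at most $m$. This gives the same bound, with the factor 2 replaced by a constant depending on $m$. In both cases (6.3) holds throughout $\mathcal B_r$, and (1.3) follows in a smaller ball. □

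## 7. Concluding remarks.

Convergence in the full space alone does not imply a cone condition. Consider $F(a)=(a_1+a_3^2,a_2)$ on $\mathbb R^3$. The steps of Algorithm 2.1 satisfy $\|x_k\|\le\|Tx_k\|\le\|y\|$, and the new residual is at most $\rho\|y\|+\|y\|^2$. The algorithm therefore converges locally for every $u$. Yet $a=0$ and $\tilde a=(-t^2,0,t)$ give $d=0\ne p$. This is why Sects. 4 and 5 assume uniformity and monotonicity, respectively.

For a single tolerance, Theorem 4.1 yields (1.2) with $\eta<1$ only if $\rho<1/3$. For larger $\rho$ the conclusion is the symmetric condition (3.2), and the same applies to Theorem 4.2 for large $\tau_0$.

The results of Sect. 4 concern rich families. They make no assertion about one fixed sequence of finite element spaces. Nor do they conflict with convergence theorems under range invariance conditions $F'(\tilde a)=F'(a)S$, cf. [10], which need not pass to subspaces. They do show that, where (3.2) fails, a hypothesis guaranteeing a ball in which a method of gradient type reaches the noise level cannot be inherited, with the same radius, by all hyperplanes.

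Finally, there is a variant of Theorem 6.4 (iv) in which $Q$ is bounded in terms of $\|F'(a^\dagger)(\tilde a-a)\|$. It follows from (iv) and (3.3) when one of the two points is $a^\dagger$; nothing is claimed about it for other pairs.
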